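\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{claim*}{Claim}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\bm d}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}

\title{On the Dimension and the Filling Widths of\\ Deep Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the expressive power of polynomial neural networks of \emph{arbitrary depth and widths}, up to a constant factor in the widths. Counting parameters along segments of an architecture gives an upper bound on the dimension of its functional space. We prove that this bound is always attained after multiplying the hidden widths by a constant that depends only on the activation degree and the input dimension. In particular, this characterizes all filling architectures up to that constant. For deep networks with comparable widths we obtain the dimension and the filling threshold asymptotically exactly. As the depth $h$ grows, the least width that fills an ambient space of dimension $A$ is $(1+o(1))\sqrt{2A/h}$, and this width suffices to represent \emph{every} real polynomial map in that space. It follows that minimal filling architectures can have a number of valleys proportional to their depth. All results hold for every activation degree $r\ge2$.
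\end{abstract}

\section{Introduction}

Which functions can a given deep architecture represent exactly? For networks whose activation is an $r$-th power, Kileel, Trager and Bruna~\cite{KTB} made this a question of algebraic geometry. The networks with widths $\dd=(d_0,\ldots,d_h)$ form a subset $\F_{\dd,r}$ of a finite-dimensional space of polynomial maps, with Zariski closure $\V_{\dd,r}$. They posed two problems: to find the \emph{dimension} of $\V_{\dd,r}$, and to decide which architectures \emph{fill} the ambient space.

The dimension is known when $r$ is large compared to the widths, and when the widths do not increase. Neither case includes a quadratic network with hidden layers much wider than its input, which is the situation in which deep networks fill. There the number of weights can greatly overstate the dimension, and the known necessary and sufficient conditions for filling are far apart.

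In this paper we keep $r$ fixed and let the architecture vary freely. A block of consecutive layers computes a polynomial map, so it cannot contribute more dimensions than that map has coefficients. Covering the network by such blocks in the cheapest way gives a bound $B(\dd)$. Our main result (Theorem~\ref{thm:all}) says that, up to a constant factor in the widths, there is no other obstruction:
\[
\dim\V_{\dd,r}\ \le\ B(\dd)\ \le\ \dim\V_{C\dd,r}\qquad\text{for every architecture }\dd .
\]
Here $C\dd$ has its hidden widths multiplied by $C=C(r,d_0)$. For deep networks with comparable widths we remove the constant (Theorem~\ref{thm:sharp}). Such a network fills once the number of its weights, outside an initial redundant part, slightly exceeds the ambient dimension.

\subsection{Related work}

For shallow single-output networks the dimension is given by the Alexander--Hirschowitz theorem~\cite{AH}. For deep networks, an exact formula in high activation degree was obtained conditionally in~\cite{KTB} and unconditionally in~\cite{FRWY}. Usevich, Borsoi, D\'erand and Clausel~\cite{UBDC} gave a criterion in terms of two-layer blocks. It yields the formula when $r\ge 2d_l-1$ for all hidden layers and, under mild conditions, for non-increasing widths. See also~\cite{MM}, and~\cite{KLW} for many small architectures. Those results are exact where they apply. Ours are approximate, but Theorem~\ref{thm:all} applies to all architectures, including highly defective ones.

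To our knowledge, the only general sufficient condition for filling is the one in~\cite{KTB}. It iterates a theorem of Fr\"oberg, Ottaviani and Shapiro~\cite{FOS} on sums of powers of forms, and it prescribes one profile of widths, whose maximum has order at least $\sqrt A$. Passing from a filling variety to a filling functional space costs a further factor of two there, by an argument of Blekherman and Teitler~\cite{BT}. Dao and Rodriguez~\cite{DR} classified minimal filling architectures in small cases and found explicit counterexamples to the conjecture of~\cite{KTB} that their widths are unimodal. The bound $B(\dd)$ is a variant of the naive and recursive bounds of~\cite{KTB}, which are combined in a similar way in~\cite{DR}. Our contribution is the matching lower bound.

The constructions borrow from algebraic complexity. We use the baby steps and giant steps of Paterson and Stockmeyer~\cite{PS} (see~\cite{Lovett} for several variables), and the splitting of exponents into blocks of digits familiar from addition chains~\cite{Pip}. Particular networks with rectified power activations that represent all polynomials of a given degree are built in~\cite{LTY}. The difficulty here is that the width of every layer is prescribed and that there is no spare depth. Corollary~\ref{cor:width} is analogous to Lupanov's theorem~\cite{Lup} that the counting bound for Boolean circuits is asymptotically sharp.

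\paragraph{Main contributions.}
\begin{itemize}
\item We prove that $B(\dd)$ determines the dimension and the filling property of every architecture, up to a constant factor in the hidden widths (Theorem~\ref{thm:all}).
\item We find the dimension and the filling threshold of deep networks with comparable widths up to a factor $1+o(1)$ (Theorem~\ref{thm:sharp}, Corollary~\ref{cor:width}).
\item We show that unimodality fails for all $r,d_0\ge2$, all $d_h$, and all large depths (Corollary~\ref{cor:shape}).
\end{itemize}

\paragraph{Notation.}
We write $N(d,e)=\binom{d+e-1}{e}$ for the number of monomials of degree $e$ in $d$ variables. Factoring monomials gives
\begin{equation}\label{eq:N}
N(d,ee')\le N(N(d,e),e')\le N(d,e)^{e'} .
\end{equation}
Throughout, $r\ge2$, $d_0\ge2$, $n=d_0-1$, $N_l=N(d_0,r^l)$, and $\log=\log_2$.

\section{Basic setup}

A \emph{polynomial network} with architecture $\dd=(d_0,\ldots,d_h)$ is a map
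\[
x=(x_0,\ldots,x_n)\longmapsto W_h\rho_rW_{h-1}\rho_r\cdots\rho_rW_1x,\qquad W_l\in\RR^{d_l\times d_{l-1}},
\]
where $\rho_r$ takes coordinatewise $r$-th powers. It is a $d_h$-tuple of forms of degree $D=r^{h-1}$. The space of all such tuples is the \emph{ambient space}, of dimension $A=d_hN_{h-1}$. The \emph{functional space} $\F_{\dd,r}$ is the set of all these networks, and the \emph{functional variety} $\V_{\dd,r}$ is its Zariski closure. They have the same dimension. Either is called \emph{filling} if it is the whole ambient space. An architecture is \emph{minimal filling} if its variety is filling and no hidden width can be reduced without losing this property.

\subsection{Counting parameters}

\begin{definition}
For $0\le i<j\le h$, the \emph{segment} $(i,j]=\{i+1,\ldots,j\}$ has \emph{cost}
\[
c(i,j)=d_j\,N(d_i,r^{j-i-1}).
\]
We let $B(\dd)$ be the least total cost of a family of segments covering $\{1,\ldots,h\}$.
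\end{definition}

Covering by single layers gives the number of weights, and the cover $(0,h]$ gives $A$. So $B(\dd)$ is at most both. It can be computed by a shortest path algorithm on $h+1$ vertices.

\begin{restatable}{lemma}{upperbd}\label{lem:upper}
For every architecture, $\dim\V_{\dd,r}\le B(\dd)$.
\end{restatable}

\subsection{Examples}

\begin{example}
Take $r=2$ and $\dd=(2,3,4,5,3,6,4,1)$, as in~\cite{DR}. There are $99$ weights and $A=65$. However, $B(\dd)\le c(0,4)+c(4,7)=27+15$, so this architecture is far from filling.
\end{example}

\begin{example}\label{ex:neck}
Suppose that all hidden widths except $d_i$ are at least $A$. Every segment other than $(0,i]$ and $(i,h]$ then costs at least $A$, so
\[
B(\dd)=\min\big(A,\ d_iN_{i-1}+d_hN(d_i,r^{h-i-1})\big).
\]
If $d_0\ge3$, $d_i=2d_0-2$, $i$ is fixed and $h$ is large, then $B(\dd)=A$. Yet $\dd$ is not filling, by the bottleneck theorem of~\cite{KTB}. Thus counting alone cannot decide filling exactly.
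\end{example}

\section{Architecture dimensions}

Our main result is a converse to Lemma~\ref{lem:upper}. Write $C\dd=(d_0,Cd_1,\ldots,Cd_{h-1},d_h)$. This architecture has the same depth and ambient space as $\dd$.

\begin{restatable}[All architectures]{theorem}{allarch}\label{thm:all}
There is an integer $C=C(r,d_0)$ such that, for all $h$ and all $d_1,\ldots,d_h\ge1$, the functional space $\F_{C\dd,r}$ contains a linear subspace of dimension $B(\dd)$. In particular,
\[
\V_{\dd,r}\text{ is filling}\ \Longrightarrow\ B(\dd)=A\ \Longrightarrow\ \F_{C\dd,r}\text{ is filling}.
\]
\end{restatable}

No relation between the widths is assumed. Some may be bounded while others are exponential in $h$. The proof distributes $B(\dd)$ free coefficients among the layers and routes them to distinct monomials of the output. The monomials needed for the routing are generated with $O(d_j)$ neurons in each layer $j$.

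Together with Example~\ref{ex:neck}, the theorem locates the bottlenecks in every layer and at every depth.

\begin{corollary}[Bottlenecks]
Fix $r,h,d_0,d_h$ and $0<i<h$. Let $m$ be the least positive integer with $mN_{i-1}+d_hN(m,r^{h-i-1})\ge A$. The least value of $d_i$ among filling architectures lies between $m$ and $C(r,d_0)\,m$.
\end{corollary}

\section{Sharp results}

Suppose that all widths are at most $w$, and let $\ell\ge1$ be the least integer with $N_\ell\ge w$. The neurons before layer $\ell$ lie in spaces of dimension less than $w$, so the first $\ell$ weight matrices contribute at most $w^2$ dimensions together. The number of remaining weights is
\[
P=\sum_{\ell<l\le h}d_{l-1}d_l .
\]
When the hidden widths are comparable, almost all of these weights count.

\begin{restatable}[Comparable widths]{theorem}{sharpthm}\label{thm:sharp}
There is $C=C(r)$ with the following property. Let $K\ge1$ and $0<\varepsilon\le1/2$. Suppose that all widths are at most $w$, that all hidden widths are at least $w/K$, and that $w\ge\Lambda^C$, where $\Lambda=K\varepsilon^{-1}\log w$. Put $P_-=(1-\varepsilon)P-Cw^2\log\Lambda$. Then
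\[
\min(A,P_-)\ \le\ \dim\V_{\dd,r}\ \le\ B(\dd)\ \le\ \min(A,P+w^2).
\]
If $P_-\ge A$, then the functional space $\F_{\dd,r}$ is filling.
\end{restatable}

Hence, for bounded $K$, we have $\dim\V_{\dd,r}=(1-o(1))B(\dd)$ whenever $w\to\infty$ and $(h-\ell)/\log\log w\to\infty$. This is uniform in $d_0,d_h\le w$. To avoid losing a constant, almost every neuron must do two jobs: it serves as a feature for the next layer, and it sends its own incoming weights to new monomials of the output.

In the next two statements $r,d_0,d_h$ are fixed and $h\to\infty$.

\begin{restatable}[Minimal width]{corollary}{widthcor}\label{cor:width}
The least $w$ for which $(d_0,w,\ldots,w,d_h)$ has a filling variety, and the least $w$ for which it has a filling functional space, are both $(1+o(1))\sqrt{2A/h}$. Moreover, some architecture with $(1+o(1))A$ weights has a filling functional space.
\end{restatable}

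For example, quadratic networks with two inputs and one output fill at width $(1+o(1))\sqrt{2^h/h}$. This is the family tabulated in~\cite{KTB,DR}.

\begin{restatable}[Minimal filling shapes]{corollary}{shapecor}\label{cor:shape}
Suppose that all hidden widths of $\dd$ are $\Theta(\sqrt{A/h})$ and that $\sum_{l>h/2}d_{l-1}d_l=(1+o(1))A$. Then some minimal filling architecture $\dd'$ satisfies $d_l'=(1+o(1))d_l$ for all but $o(h)$ layers $l>h/2$. In particular, there are minimal filling architectures whose widths have at least $(1/4-o(1))h$ strict local minima.
\end{restatable}

\section{Conclusion}

At a fixed activation degree, the expressive power of a polynomial network is governed by a count of parameters over segments. The count is correct up to a constant factor in the widths for all architectures, and asymptotically exact for deep networks with comparable widths.

We have not found an exact dimension formula, and Example~\ref{ex:neck} shows that one would need more than counting. Our constant in Theorem~\ref{thm:all} grows rapidly with $d_0$, and we do not know whether it can be chosen independently of $d_0$. Finally, the networks behind Theorem~\ref{thm:sharp} use large weights. It would be interesting to know how the threshold changes when the weights are bounded.

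\appendix
\section{Technical proofs}

\subsection{The upper bound, and gates}

\upperbd*
\begin{proof}
The network depends on $W_{i+1},\ldots,W_j$ only through the map $W_j\rho_r\cdots\rho_rW_{i+1}$, which has $c(i,j)$ coefficients. So the corresponding columns of the Jacobian of the parameterization have rank at most $c(i,j)$. Summing over a cover bounds the generic rank of the Jacobian, which is $\dim\V_{\dd,r}$.
\end{proof}

The set $\F_{\dd,r}$ is closed under scaling and grows with the hidden widths. Networks can be placed in parallel, which adds their hidden widths and their outputs.

A \emph{gate} in layer $j$, where $1\le j<h$, is a product of $r$ linear combinations of values of layer $j-1$. Layer $0$ holds the inputs. By the polarization identity
\[
r!\,f_1\cdots f_r=\sum_{S\subseteq\{1,\ldots,r\}}(-1)^{r-|S|}\Big(\sum_{i\in S}f_i\Big)^r,
\]
a gate can be simulated by $2^r$ neurons.

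\begin{lemma}\label{lem:mono}
A monomial of degree $r^e$ can be computed in layer $e$ with at most $2d_0$ gates per layer. The same number of additional gates suffices for $Fy$, where $y$ is a linear combination of values of layer $c\le e$ and $F$ is a monomial of degree $r^e-r^c$.
\end{lemma}
\begin{proof}
Write the monomial as a sorted word in $x_0,\ldots,x_n$. In layer $l$, compute its consecutive blocks of length $r^l$. At most $d_0-1$ blocks contain different letters, and the others take at most $d_0$ values. For $Fy$, put $r^c$ placeholders for $y$ in front of the word. This adds one block in each layer above $c$.
\end{proof}

\subsection{Arbitrary architectures}

\allarch*

In this subsection constants depend only on $r$ and $d_0$, and we write $B=B(\dd)$ and $p=r^n$. It suffices to realize the subspace with $O(d_j)$ gates in each hidden layer $j$. If $B$ or $h$ is bounded, compute $\min(B,N_{h-1})$ monomials by Lemma~\ref{lem:mono} and let the output weights vary. So assume that both are large.

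\paragraph{Step 1: local coordinates.}
Fix a constant $j_0$ with $r^{j_0}\ge2pnd_0$, and put $t_j=j-j_0$. A \emph{chart} consists of a variable $x_v$ and a monomial $\mu$ of degree $r^{j_0}$ divisible by $x_v^{2pn}$. Let $\xi_1,\ldots,\xi_n$ be the ratios $x_i/x_v$, $i\ne v$. We represent the value $\mu^{r^{t_j}}f(\xi)$ in layer $j\ge j_0$ by $f(\xi)$. This is compatible with gates. With $O(1)$ gates per layer, we make all $\xi^\alpha$ with $\alpha\in[0,2p]^n$ available in layer $j_0$. All intervals below are intervals of integers.

For a finite set $I$ of nonnegative integers, let $M(I)$ be the set of monomials $\xi^\alpha$ such that the base-$r$ digits of each $\alpha_i$ vanish outside the positions in $I$. Thus $|M(I)|=p^{|I|}$, and $M(I\sqcup I')=M(I)M(I')$ with unique factorization.

\begin{claim*}
With $O(d_j)$ gates in layer $j$, the outputs can be made to range independently over all polynomials in $\xi$ supported on sets $\Omega_1,\ldots,\Omega_{d_h}$, where either $\sum_o|\Omega_o|\ge B$ or every $\Omega_o$ equals $M([0,t_{h-1}))$.
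\end{claim*}

The claim implies the theorem. This is clear in the first case. In the second, put $E=r^{t_{h-1}}$. Given a monomial $x^\beta$ of degree $D$, let $\beta_v$ be its largest exponent. Let $\mu$ have degree $r^{j_0}$ and exponents $\lfloor\beta_i/E\rfloor$ for $i\ne v$. Its exponent at $x_v$ is at least $r^{j_0}/d_0$, so this is a chart, and $x^\beta\in\mu^EM([0,t_{h-1}))$. Parallel copies of the construction for all $O(1)$ charts therefore fill the ambient space.

\paragraph{Step 2: distributing the coefficients.}
Let $B_l$ be the least cost of a family of segments covering $\{1,\ldots,l\}$. Then $0=B_0\le\cdots\le B_h=B$. For $l\ge1$ put
\[
u_l=\min_{i<l}N(d_i,r^{l-1-i}),
\]
and let $\pi(l)$ be an index attaining the minimum. Call the positive members of the sequence $h,\pi(h),\pi(\pi(h)),\ldots,0$ \emph{sources}. Give a source $l$ the \emph{mass} $y_l=8(B_l-B_{\pi(l)})$. The masses sum to $8B$. For $j\ge l$ we have $B_l\le B_{\pi(l)}+c(\pi(l),j)$ and $B_l\le c(0,j)$. Using~\eqref{eq:N},
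\begin{equation}\label{eq:mass}
y_l\le8d_j\,u_l^{\,r^{j-l}}\quad(j\ge l),\qquad\qquad \sum_{l\le j}y_l\le8d_jN_{j-1}=O(d_j\,p^{t_{j-1}}).
\end{equation}

If $l<h$ is a source, write $l=\pi(l')$ and $e=r^{l'-1-l}$. Minimality of $\pi(l')$ and~\eqref{eq:N} give
\[
N(d_l,e)\le N(d_{\pi(l)},r^{l-\pi(l)}e)\le N(u_l^r,e).
\]
Hence $d_l\le u_l^r$, and so
\begin{equation}\label{eq:rich}
y_l\le8u_l^{r+1}\qquad(l<h).
\end{equation}
Discard sources of mass zero, and put
\[
g_l=\lceil\log_py_l\rceil,\qquad b_l=\min\big(g_l,\lceil\log_p8u_l\rceil\big).
\]
Then $1\le b_l\le g_l$, and $g_l\le(r+1)b_l$ if $l<h$. Also $b_l=O(l)$, since $u_l\le N_{l-1}$.

\paragraph{Step 3: supplying monomials.}
Let $\Pi_j=\{\xi^\alpha:\alpha\in\{0,r^{t_j+1}\}^n\}$. The elements of $\Pi_{j+1}$ are the $r$-th powers of those of $\Pi_j$. It follows that
\begin{equation}\label{eq:move}
\text{each element of }\Pi_{j+1}M(\{t\})\cup\Pi_{j+1}M(\{t+1\})\text{ is a product of $r$ elements of }\Pi_jM(\{t\}).
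\end{equation}
With $O(1)$ gates we keep the following \emph{basic monomials} in each layer $j\ge j_0$: the set $\Pi_jM(\{0\})$, and all $\xi^{\alpha r^{t_j}}$ with $\alpha\in[0,2p]^n$.

A \emph{request} of a source $l$ asks for all of $M(I)$ in a layer $j$. Here $I\subseteq[0,t_j]$ is an interval, and either
\begin{itemize}
\item $j=l-1$ and $|I|\le b_l$, or
\item $j=l$, $|I|\le rb_l$ and $p^{|I|}=O(d_l)$.
\end{itemize}

\begin{lemma}\label{lem:supply}
There is a constant $l_0$ with the following property. Let $T\ge1$ be an integer. Let $\mathcal L$ be a set of sources $l\ge l_0$, at mutual distance at most $T$, with $T/(r+1)\le b_l\le2T$. Suppose that each makes $O(1)$ requests, all with $I\subseteq[0,2T]$. Then all requests can be met with $O(d_i)$ additional gates in each layer $i$. Only layers within distance $6T$ of every member of $\mathcal L$ are used.
\end{lemma}

\begin{proof}
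Put $s=\lceil\log_r2T\rceil$, and call $\lambda_l=l-1-s$ the \emph{leaf layer} of $l$. Since $T=O(l)$, we have $\lambda_l\ge j_0$ if $l_0$ is large.

\emph{Two bounds on the widths.} Let $l\in\mathcal L$, $i<l$ and $e=r^{l-1-i}$. Then $p^{b_l}\le8pu_l\le8p\binom{d_i+e}{e}$. The estimate $\binom mk\le(3m/k)^k$ gives
\begin{equation}\label{eq:w1}
e\,p^{b_l/e}=O(d_i+e).
\end{equation}
It also gives
\begin{equation}\label{eq:w2}
T/\Delta=O(d_i)\qquad\text{whenever }\Delta\ge1\text{ and }e\le2Tr^\Delta .
\end{equation}
Indeed, write $d_i=\sigma T/\Delta$ and suppose that $\sigma\le1$. Then
\[
\frac{T}{r+1}-O(1)\le d_i\log(3+3e/d_i)=O\big(\sigma\log(2/\sigma)\big)\,T.
\]
So either $T$ is bounded or $\sigma$ is bounded below. Both cases give~\eqref{eq:w2}, as $d_i\ge1$.

\emph{Single digits.} We first supply, in each leaf layer $\lambda$, the sets $\Pi_\lambda M(\{t\})$ for all $t\le\min(t_\lambda,2T)$. Let $i_0=\max(j_0,\min_l\lambda_l-2T)$. For $i_0\le i\le\max_l\lambda_l$, put $f_i=\min(i-i_0,2T)$. Let $\Delta_i-1$ be the distance from $i$ to the first leaf layer at or after $i$, and let $G_i$ be the power of two with $G_i/2\le\Delta_i<G_i$. In layer $i$ we keep $\Pi_iM(\{t\})$ for $t$ in
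\[
\tau_i=\{f_i\}\cup\{t\in[0,f_i]:\ t\equiv0\text{ or }t\equiv-\Delta_i\pmod{G_i}\}.
\]
Then $\tau_{i_0}=\{0\}$. In a leaf layer, $\tau_i=[0,f_i]$ contains all the required positions.

By~\eqref{eq:move}, we must check that $\tau_{i+1}\subseteq\tau_i\cup(\tau_i+1)$. This is clear if $\Delta_i=1$, and it is clear for the element $f_{i+1}$. Otherwise $\Delta_{i+1}=\Delta_i-1$. If $G_{i+1}=G_i$, one residue class stays and the other moves up by one. If $G_{i+1}=G_i/2$, then $\tau_i$ contains all multiples of $G_{i+1}$ up to $f_i$, and the new residues are $0$ and $1$. This proves the inclusion. The cost is $O(|\tau_i|)=O(1+T/\Delta_i)$. It is $O(d_i)$ by~\eqref{eq:w2}, applied to the source with the next leaf layer.

\emph{Intervals of digits.} Consider a request of $l$ for $M(I)$ in layer $j$. Write $\lambda=\lambda_l$, $I^-=I\cap[0,t_\lambda]$ and $I^+=I\setminus I^-$. Going down from layer $j$ to layer $\lambda$, repeatedly split each part of $I$ into $r$ consecutive parts of nearly equal lengths, possibly empty. In layer $i$ there are $r^{j-i}$ parts, of length at most $\lceil|I|/r^{j-i}\rceil$. There we keep
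\[
M\big((J\cup I^+)\cap[0,t_i]\big)\ \text{ for the highest part }J,\qquad \Pi_iM(J\cap I^-)\ \text{ for each other part }J.
\]
In layer $j$ this is $M(I)$. In layer $\lambda$ all parts have length at most one, so these sets have been supplied.

Each monomial kept for a part $J$ in layer $i+1$ is a product of $r$ monomials kept for its subparts. If $J$ is not highest, give each subpart its own digits and the $r$-th root of the factor from $\Pi_{i+1}$. If $J$ is highest, the digits in position $t_{i+1}$ form a product of $r-1$ elements of $\Pi_i$. Give one of these to each lower subpart, together with its own digits in $I^-$. Give all remaining digits to the highest subpart.

Now let $\lambda\le i<l$ and $e=r^{l-1-i}\le r^s\le2Tr$. There are at most $re$ parts, of length at most $b_l/e+1$. For the highest part, $J\cup I^+$ is either $J$ or $I^+$, and
\[
|I^+\cap[0,t_i]|\le i-\lambda=\log_r(b_l/e)+O(1)\le b_l/e+O(1).
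\]
So the request costs $O(ep^{b_l/e})$ gates in layer $i$, which is $O(d_i)$ by~\eqref{eq:w1} and~\eqref{eq:w2}. Its cost in layer $l$ is $O(d_l)$ by definition.

\emph{Summing over sources.} The sources with $\lambda_l\le i<l$ give distinct powers $e\le2Tr$ of $r$. Let $e_*$ be the least, and $b_*$ the corresponding $b_l$. There are $O(1)$ sources with $e\le4(r+1)e_*$. The others satisfy $b_l/e\le b_*/(2e_*)$, so their total cost is $O(Tp^{b_*/(2e_*)})$. Since $T=O(b_*)=O(e_*p^{b_*/(2e_*)})$, this is $O(e_*p^{b_*/e_*})=O(d_i)$.

Finally, each layer used is within distance $T+1+s+2T\le6T$ of every $l\in\mathcal L$.
\end{proof}

\paragraph{Step 4: one source.}
A \emph{carrier entering layer $j$}, with \emph{support} $\Omega$, is a linear combination of values of layer $j-1$ that ranges over all polynomials supported on $\Omega$ as certain free weights vary. Different carriers entering a layer will depend on disjoint sets of free weights. A carrier is \emph{full} if $\Omega=M([0,t_{j-1}))$. Carriers entering layer $h$ can serve as outputs.

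Carriers $z_1,\ldots,z_\nu$ entering layer $j<h$ can be \emph{merged} with $\nu$ gates. Choose products $H_i$ of $r-1$ monomials of layer $j-1$ such that the supports of the $H_iz_i$ are disjoint. Then $\sum_iH_iz_i$ is a carrier entering layer $j+1$. Merging preserves the total size of the supports.

Fix a source $l\ge l_0$, and let $j^*=\min(l+2,h)$. For $l\le j\le j^*$ put
\[
m_j=\min(r^{j-l}b_l,\ t_{j-1},\ g_l),\qquad k_j=\lceil y_l/p^{m_{j^*}}\rceil\,p^{m_{j^*}-m_j}.
\]
The number $k_jp^{m_j}$ does not depend on $j$, and lies between $y_l$ and $2py_l$. Moreover $k_j=O(d_j)$. This is clear if $m_j=g_l$, and it follows from the second bound in~\eqref{eq:mass} if $m_j=t_{j-1}$. In the remaining case $b_l<g_l$, so $p^{b_l}\ge8u_l$, and the first bound in~\eqref{eq:mass} gives
\begin{equation}\label{eq:fit}
y_l\le d_j\,p^{m_j}.
\end{equation}

Request $M([0,m_l))$ in layer $l-1$, and form $k_l$ linear combinations of these monomials with free weights. These are carriers entering layer $l$. In each layer $l\le j<j^*$, merge the carriers in groups of $p^{m_{j+1}-m_j}$, using the multipliers $M([m_j,m_{j+1}))$. The interval $[m_j,m_{j+1})$ lies in $[0,t_{j-1}]$ and splits into $r-1$ intervals of length at most $r^{j-l}b_l$. Also $p^{m_{j+1}-m_j}\le k_l=O(d_l)$. So the multipliers come from $r-1$ requests in layer $j-1$.

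The source thus delivers $k_{j^*}$ carriers entering layer $j^*$, each with support $M([0,m_{j^*}))$. Either they are full, or there are at most $d_{j^*}$ of them, by~\eqref{eq:fit}. If $j^*=l+2$, then $r^2b_l\ge g_l$, so either they are full or there is only one. All requested positions are less than $g_l$. If $l=h$, they are less than $b_l$.

\paragraph{Step 5: all sources.}
Suppose that some source $l\ge h-2$ has mass at least $B$. Use it alone, applying Lemma~\ref{lem:supply} with $T=g_l$ if $l<h$ and with $T=b_l$ if $l=h$. Either it delivers at least $d_h$ full carriers, or all its carriers can be used as outputs. The claim follows.

Otherwise these three layers have total mass less than $3B$. By~\eqref{eq:rich}, the sources $l<l_0$ have total mass $O(1)\le B$. So the sources with $l_0\le l\le h-3$ have total mass at least $4B$. Among these, discard $l$ if there is another one, $l'$, with
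\[
g_{l'}\ge\max(2g_l,g_*)\quad\text{and}\quad|l-l'|\le12g_{l'},
\]
where $g_*$ is a large constant. The mass discarded on account of a given $l'$ is at most $24g_{l'}p^{g_{l'}/2}\le y_{l'}/2$. Hence mass at least $2B$ remains.

Group the remaining sources by the power of two $T$ with $T\le g_l<2T$, and by the value of $\lfloor l/T\rfloor$. Apply Lemma~\ref{lem:supply} to each group. By the discarding rule, two groups with parameters $T$ and $T'\ge\max(4T,g_*)$ cannot use the same layer. So each layer is used by $O(1)$ values of $T$, and by $O(1)$ groups for each value. All requests are therefore met with $O(d_i)$ gates in layer $i$. The merges of Step~4 involve at most two sources in each layer.

It remains to bring the delivered carriers to the output. We maintain a collection of full carriers and one \emph{spare} carrier $z$, initially zero. In layer $j<h$, merge the full carriers in groups of $p$, using the basic monomials $M(\{t_{j-1}\})$. This yields full carriers entering layer $j+1$. Fewer than $p$ full carriers are left over, along with at most one other carrier delivered by the source $j-2$. Call these $z_0,\ldots,z_{\nu-1}$, where $\nu\le p$. Put $Z=\xi_1^{r^{t_{j-1}}}$, and replace the spare carrier by
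\[
z_0+Zz_1+\cdots+Z^{\nu-1}z_{\nu-1}+Z^\nu z .
\]
The multipliers are basic monomials. The supports are disjoint, since each $z_i$ has smaller degree in $\xi_1$ than $Z$. By the second bound in~\eqref{eq:mass}, only $O(d_j)$ full carriers enter layer $j$, so this takes $O(d_j)$ gates.

The carriers entering layer $h$ have total support at least $2B$, and all but the spare one are full. If at least $d_h$ are full, we are in the second case of the claim. Otherwise all of them can be used as outputs, and we are in the first. This proves Theorem~\ref{thm:all}. \qed

\subsection{Comparable widths}

In this subsection constants depend only on $r$. We dehomogenize by setting $x_0=1$. A \emph{box} is a set of monomials with exponents in a product $\prod_{i=1}^n[0,s_i)$, and the $s_i$ are its sides.

\begin{proposition}\label{prop:tiles}
There is a constant $C_1$ with the following property. Let $0<\delta\le1/8$, $K\ge1$ and $\Gamma=d_0K/\delta$. Suppose that the hidden widths lie in $[W/K,W]$, where $\Gamma^{C_1}\le W\le N_\ell$. Let $a,b$ be integers with $\ell+C_1\log\Gamma\le a<b\le h-2$, and put $E=r^{b+1}$. Then there are an integer $q$ and a box $R$ of monomials of degree at most $E$, with
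\[
q|R|\ge(1-4\delta)\sum_{a<l\le b}d_{l-1}d_l,
\]
such that the following holds. Call a \emph{tile} a set $FR$ placed in one output coordinate, where $F$ is a monomial of degree at most $D-E$. For any family of at most $q$ tiles, there is a polynomial map $\Psi(\eta,\theta)$ to the ambient space, with $\eta\in\RR$ and $\theta$ a real vector, such that
\begin{itemize}
\item $\Psi(\eta,\theta)\in\F_{\dd,r}$ whenever $\eta\ne0$;
\item $\Psi(0,0)=0$, and the image of $\partial_\theta\Psi(0,0)$ is the span of the tiles.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Parameters.} Let $k=\lceil C_2\Gamma\rceil$, where $C_2$ is a large constant chosen before $C_1$. Let $q$ be the largest integer of the form $(r-1)2^\nu$ with $qk\le\delta W/K$. Put
\[
\kappa=\Big\lfloor\frac W{qk}\Big\rfloor\le\frac{2K}\delta,\qquad \kappa_l=\Big\lfloor\frac{(1-\delta)d_l}{qk}\Big\rfloor .
\]
Then $1\le\kappa_l\le\kappa$ and $(1-2\delta)d_l\le qk\kappa_l\le(1-\delta)d_l$.

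Write $2^\nu=\beta_1\cdots\beta_n$, with powers of two that differ by a factor of at most two. Let $Q$ be the box with sides $(r-1)\beta_1,\beta_2,\ldots,\beta_n$, so that $|Q|=q$. Put $\zeta=x_1^{\beta_1}$ and $z=\zeta^{r-1}$. Since $q\le N_\ell\le(2r^\ell)^n$, all $\beta_i$ are at most $4r^\ell$. So the monomials in $Q$, and the powers $\zeta^e,z^e$ with $0\le e\le\kappa^2k^2$, have degree at most $r^{a-1}$. Compute them in layer $a-1$ by Lemma~\ref{lem:mono}, and copy them forward to layer $b$ with one gate each.

\emph{Main neurons.} Layer $l\in[a,b]$ has $qk\kappa_l$ main neurons, indexed by triples $(u,i,m)$ with $u\in Q$, $0\le i<k$ and $0\le m<\kappa_l$. Put
\[
\alpha_l(i,m)=\begin{cases}mk^2+i,& l\text{ even},\\ mk^2+ik,& l\text{ odd}.\end{cases}
\]
The neuron $(u,i,m)$ computes $(g+\eta f)^r$, where
\[
g=\zeta^{\alpha_l(i,m)},\qquad f=u+\sum_{u',i',m'}\theta_l(u,i,m;u',i',m')\,v_{l-1}(u',i',m'),
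\]
and the sum is omitted for $l=a$. We define
\[
v_l(u,i,m)=\frac{(g+\eta f)^r-g^r}{r\eta}.
\]
The values $g^r$ take at most $\kappa k$ gates. So for $\eta\ne0$ each $v_l$ is a linear combination of values of layer $l$. It is also a polynomial in $(\eta,\theta)$, equal to $z^{\alpha_l(i,m)}f$ at $\eta=0$.

\emph{Collecting the weights.} Put $s_l=\kappa_{l-1}k^2$. For $u\in Q$ let $Y_{a+1}(u)=0$, and for $a<l\le b$ compute in layer $l+1$
\begin{equation}\label{eq:collect}
Y_{l+1}(u)=z^{\kappa_ls_l}\,Y_l(u)+\sum_{m<\kappa_l}z^{m(s_l-k^2)}\sum_{i<k}v_l(u,i,m)-uH_l,
\end{equation}
where $H_l=\sum_{m,i}z^{m(s_l-k^2)+\alpha_l(i,m)}$. All powers of $z$ that occur are available, and~\eqref{eq:collect} takes $\kappa_l+2$ gates. At $(\eta,\theta)=(0,0)$ all $Y_l(u)$ vanish.

Differentiate at this point with respect to $\theta_l(u,i,m;u',i',m')$. Among the values $v$, only $v_l(u,i,m)$ changes to first order, because the next layer of main neurons reads it with weights $\theta_{l+1}=0$. Thus the derivative of $Y_{l+1}(u)$ is $u'z^e$, where
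\[
e=ms_l+m'k^2+(i+i'k)\quad\text{or}\quad e=ms_l+m'k^2+(ik+i'),
\]
according to the parity of $l$. The derivatives of $Y_{l+1}(\tilde u)$ with $\tilde u\ne u$ vanish. As $i,m,i',m'$ vary, $e$ runs once through $[0,\kappa_ls_l)$. The first term of~\eqref{eq:collect} shifts the contributions of earlier layers just past this interval. Hence the derivatives of $Y_{b+1}(u)$ run once through the box
\[
R=\{u'z^e:\ u'\in Q,\ 0\le e<L\},\qquad L=k^2\sum_{a<l\le b}\kappa_{l-1}\kappa_l,
\]
and different $u$ use disjoint sets of parameters. The monomials of $R$ have degree at most $E$, since $Y_{b+1}(u)$ does. Also $q|R|=\sum_l(qk\kappa_{l-1})(qk\kappa_l)$, which gives the stated bound.

Assign a different $u$ to each tile $FR$. Compute $FY_{b+1}(u)$ in layer $h-1$ by Lemma~\ref{lem:mono}, and add it to the output coordinate of the tile. This defines $\Psi$.

\emph{Widths.} Apart from the main neurons, each layer uses $O(d_0q+\kappa q+d_0\kappa^2k^2)$ neurons. We have $d_0q+\kappa q\le2d_0W/k\le2\delta W/(C_2K)$ and $d_0\kappa^2k^2\le\Gamma^{O(1)}$. For large $C_2$, and then large $C_1$, the total is at most $\delta W/K\le\delta d_l$.
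\end{proof}

\sharpthm*
\begin{proof}
If $\ell<h$, cover by $(0,\ell]$ and single layers. This gives $B(\dd)\le d_\ell N_{\ell-1}+P\le w^2+P$. If $\ell\ge h$, then $A\le w^2$. With Lemma~\ref{lem:upper}, this proves the upper bounds.

For the rest, assume first that $n\le\lceil\log w\rceil$. Put $\delta=\varepsilon/7$, $t=\lceil C_3\log\Lambda\rceil$, $a=\ell+t$, $b=h-t$ and $E=r^{b+1}$. Here $C_3$ is large and $C$ is larger still. If $a\ge b$, then $P\le2tw^2$ and $P_-\le0$, so there is nothing to prove. Otherwise let $S=\sum_{a<l\le b}d_{l-1}d_l$. Then $S\ge P-2tw^2$, so $P_-\le(1-7\delta)S$.

Split the hidden neurons into a main network of widths $\lceil(1-\delta)d_l\rceil$ and $n$ small networks of constant width $\lfloor\delta w/(Kn)\rfloor$. Proposition~\ref{prop:tiles} applies to each, with $\Gamma\le\Lambda^{O(1)}$. It gives $q,R$ for the main network and $q',R'$ for each small one, with
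\[
q|R|\ge(1-6\delta)S,\qquad q'|R'|\ge\gamma S,\qquad\text{where }\gamma=\frac{\delta^2}{8K^2n^2}.
\]
Among homogeneous monomials of degree $D$, the fraction with a given exponent of $x_0$ is at most $n/(D+n)$. So the fraction with exponent less than $2E$ is at most $2nr^{2-t}\le\gamma$.

Consider the grid of translates of $R$ by multiples of its sides. In each output coordinate, take those whose corner $F$ has degree at most $D-E$. These tiles are disjoint and lie in the ambient space, so there are at most $A/|R|$ of them. They cover all monomials whose exponent of $x_0$ is at least $E$.

If $(1-6\delta)S<A$, use $q$ of these tiles, or all of them if there are fewer. Then $\partial_\theta\Psi(0,0)$ has rank at least $\min(q|R|,(1-\gamma)A)\ge(1-7\delta)S$. The same holds for $\partial_\theta\Psi(\eta,0)$ with small $\eta\ne0$. Hence $\dim\V_{\dd,r}\ge P_-$.

Now suppose that $(1-6\delta)S\ge A$, which includes the case $P_-\ge A$. The main network can use all these tiles. Every remaining monomial has exponent less than $E$ at $x_0$, and exponent at least $E$ at some $x_i$, because $D\ge d_0E$. For the $i$-th small network, dehomogenize by $x_i=1$ instead, and use the grid translates of $R'$ that contain such monomials. They are tiles, and all their exponents of $x_0$ are less than $2E$. So there are at most $\gamma A/|R'|\le q'$ of them.

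Let $\Psi$ be the sum of the $n+1$ resulting maps, with a common $\eta$ and separate parameters $\theta$. Then $\Psi(0,0)=0$ and $\partial_\theta\Psi(0,0)$ is surjective. Thus $(\eta,\theta)\mapsto(\eta,\Psi(\eta,\theta))$ is a submersion at the origin, and its image contains a neighborhood of the origin. Taking a small $\eta\ne0$ shows that $\F_{\dd,r}$ contains a neighborhood of $0$. Since it is closed under scaling, it is filling.

Finally, let $n>n'=\lceil\log w\rceil$. Use only $n'+1$ of the inputs, and mark the quantities of the resulting architecture by primes. Since $\binom{2n'}{n'}\ge w$, we have $\ell'\le\lceil\log_rn'\rceil$, so $P'\ge P-O(w^2\log\Lambda)$. We may assume $P_->0$. Then $h\ge C\log\Lambda$, which gives $D\ge4hn'$ and
\[
A\ge A'\ge(D/n')^{n'}\ge hw^2>P_- .
\]
So the filling statement is vacuous. The lower bound follows from the case already proved, after enlarging $C$.
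\end{proof}

\widthcor*
\begin{proof}
We have $N_l=\Theta(r^{nl})$. Let $w=\lceil c\sqrt{2A/h}\,\rceil$ with $c>0$ fixed. Then $\ell=h/2+O(\log h)$, so $P=(c^2+o(1))A$. For fixed $\varepsilon$ we have $w^2\log\Lambda=o(A)$. By Theorem~\ref{thm:sharp}, for large $h$ the variety is not filling if $c<1$, and the functional space is filling if $c>1$. Both properties are monotone in $w$.

For the last statement, reduce each hidden layer $l<\ell$ to width $N_l$. This does not change the functional space. Indeed, by polarization and induction on $l$, these neurons can be chosen to form a basis of all forms of degree $r^l$. The number of weights is now $P+O(w^2)$.
\end{proof}

\shapecor*
\begin{proof}
Again $\ell=h/2+O(\log h)$. By Theorem~\ref{thm:sharp}, some architecture $\dd^+\ge\dd$ with $d_l^+=(1+o(1))d_l$ is filling. Choose a minimal filling $\dd'\le\dd^+$. Lemma~\ref{lem:upper} gives
\[
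A\le d_\ell'N_{\ell-1}+\sum_{l>\ell}d'_{l-1}d'_l,
\]
and the first term is $o(A)$. Therefore the nonnegative numbers $d^+_{l-1}d^+_l-d'_{l-1}d'_l$ with $\ell<l<h$ sum to $o(A)$. Each is at least $d^+_{l-1}(d^+_l-d'_l)$, and the hidden widths of $\dd^+$ are $\Theta(\sqrt{A/h})$. Hence $\sum_{\ell<l<h}(1-d_l'/d_l^+)=o(h)$, which proves the first statement. For the second, let the hidden widths of $\dd$ alternate between $m$ and $2m$, where $m=\lceil\sqrt{A/h}\,\rceil$.
\end{proof}

\end{document}
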